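# One-Hidden-Layer Landscapes from Trap-Free to Trapped via the Rank Deficit of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Edmonds [2026] proposes the rank deficit $\hat k=D-\mathrm{Rank}(\mathbf X)$ of $D$ data points as a dial between easy and hard training. We ask what this dial does to the error landscape. How many hidden neurons, as a function of $\hat k$ alone, guarantee that there are no traps (spurious valleys)? We answer this for networks with one hidden layer, one output, and both layers trained.

For ReLU and leaky ReLU, the answer is $\Theta(2^{\hat k})$. Width $2^{\hat k+2}$ makes every sublevel set of the error path-connected, for all data and targets, however large $D$ is. For every $\hat k\ge4$, some data set has a trap at width $2^{\hat k-1}$, although $\hat k+2$ neurons fit it exactly.

For the usual smooth activations, no function of $\hat k$ suffices. Take any non-affine real-analytic activation with bounded derivative, such as sigmoid, tanh, softplus, swish, or GELU. At every width of at least 26, the bias-free network has a trap on some data set with $\hat k=22$. For the first four activations, the same holds with hidden biases and $\hat k=24$. These data sets are worst cases, but their traps survive small perturbations of the data and targets.

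## 1 Introduction

Linearly independent data points can each be moved without disturbing the others. Suppose a million points fall short of independence by only five linear relations. Is the landscape governed by the million or by the five?

Edmonds [2026] uses the number $\hat k$ of such relations to bound the running time of training threshold networks. His landscape theorem for independent data, which follows Nguyen and Hein [2017], has no counterpart for small positive $\hat k$. We study that range.

**Previous Methods:** Two kinds of hypothesis are known to exclude traps for arbitrary targets.

- **One neuron per point:** Width $M'\ge D$ suffices for every continuous activation [Venturi et al., 2019].
- **No relations at all:** If $\hat k=0$, two leaky ReLU neurons suffice [Nguyen, 2019].

**Our new results include:**

- **A Bound Free of $D$ (Part I):** For ReLU and leaky ReLU, $2^{\hat k+2}$ neurons suffice. In the example above, this replaces a million by 128.
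- **The Exponential Is Needed (Part II):** Part I is tight within a factor of 8 for $\hat k\ge4$. Avoiding traps can take exponentially more neurons than fitting the data.
- **Analytic Activations Behave Differently (Part III):** For non-affine analytic activations with bounded derivative, the bound $M'\ge D$ is tight up to an additive constant even when $\hat k=22$.

## 2 Paper Organization

- **Introduction:** Notation; Table of Results; Architecture; Related Work (S3–6)
- **Part I (No Traps):** Freeing a Neuron (S7); Connecting the Landscape (S8)
- **Part II (Exponentially Wide Traps):** The Hypercube Data (S9)
- **Part III (Analytic Activations):** Fitting (S10); A Ring of Wells (S11); Building the Data (S12)
- **Part IV (Conclusions)** (S13–15)

## 3 Notation

| Entity | Symbol |
|---|---|
| Data and targets | $\mathbf X=[\mathbf x_d]\in\mathbb R^{M\times D}$, $\ \mathbf y^*\in\mathbb R^D$ |
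| Rank deficit | $\hat k=D-\mathrm{Rank}(\mathbf X)$ |
| Neuron $j\in[M']$ | weights $\mathbf w_j\in\mathbb R^M$, output weight $\omega_j\in\mathbb R$ |
| Its profile on the data | $\mathbf u_j=\mathbf X^T\mathbf w_j$ |
| Space of profiles | $L=\mathbf X^T\mathbb R^M\subseteq\mathbb R^D$, of codimension $\hat k$ |
| All parameters | $\theta=(\omega_j,\mathbf w_j)_{j\in[M']}$ |
| Outputs | $\mathbf F(\theta)=\sum_j\omega_j\sigma(\mathbf u_j)$, with $\sigma$ applied entrywise |
| Error | $\mathcal E(\theta)=\lVert\mathbf F(\theta)-\mathbf y^*\rVert^2$ |

## 4 Our Table of Results

| | ReLU, leaky ReLU | Analytic, non-affine, bounded $\sigma'$ |
|---|---|---|
| No traps on any data | $M'\ge2^{\hat k+2}$ (Theorem 1) | $M'\ge D$ [Venturi et al., 2019] |
| Traps on some data | $\hat k+2\le M'\le2^{\hat k-1}$ (Theorem 2) | every $M'\ge26$, with $\hat k=22$ (Theorem 3) |
| Size of that data | $D=M'+\hat k$ | $D\le M'+26$ |
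| No traps, given a linear skip connection | $M'\ge2\hat k+1$ (Remark 1) | $M'\ge2\hat k+1$ (Remark 1) |

## 5 The Model/Architecture of Our Network

**Network:** In Edmonds' decomposition $f_3(\mathbf W\cdot f_1(\mathbf a))$, we fix $f_1$, and hence $\mathbf X$, and take $f_3(\mathbf z)=\sum_j\omega_j\sigma(z_j)$. Both $\mathbf W$ and $\omega$ are trained unless we say otherwise. Hidden biases correspond to a constant feature, that is, a row of ones in $\mathbf X$. There is no output bias.

**Traps:** A *trap* is a path component of a sublevel set $\{\mathcal E\le c\}$ on which the infimum of $\mathcal E$ exceeds its global infimum. No continuous descent leaves a trap. A data set has a *robust trap* at width $M'$ if every sufficiently close pair $(\mathbf X,\mathbf y^*)$ of the same dimensions has the same rank deficit, can be fit with zero error, and has a trap containing an open set.

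**How Traps Are Built:** Choose $\mathbf e\in\mathbb R^D$ and a point $\theta^*$ with all $\omega_j^*=1$. Set
$$\mathbf y^*=\mathbf F(\theta^*)-\mathbf e,\qquad \phi(\mathbf w)=\sum_de_d\,\sigma(\mathbf w\cdot\mathbf x_d).$$
Expanding the square gives
$$\mathcal E(\theta)-\|\mathbf e\|^2=\|\mathbf F(\theta)-\mathbf F(\theta^*)\|^2+2\sum_j\omega_j\phi(\mathbf w_j)-2\sum_j\phi(\mathbf w_j^*).\tag{1}$$

**Barrier Test:** Suppose zero error is attainable, and $\theta^*$ has a compact neighborhood $\mathcal N$ with $\mathcal E>0$ on $\mathcal N$ and $\mathcal E>\mathcal E(\theta^*)$ on $\partial\mathcal N$. For $c$ slightly above $\mathcal E(\theta^*)$, the component of $\theta^*$ stays in $\mathcal N$. It is therefore a trap containing an open set. By compactness, both inequalities survive small changes of $(\mathbf X,\mathbf y^*)$.

## 6 Related Work

**Width Removes Traps:** Venturi et al. [2019] show that there are no spurious valleys once the width reaches the dimension of the span of all neuron outputs. For distinct points, biases, and a non-polynomial activation, that dimension is $D$. Nguyen [2021] obtains connected sublevel sets at width $D+1$ for activations such as leaky ReLU. Wang et al. [2022] treat ReLU with weight decay, again at width of order $D$.

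**Our Contribution:** Theorem 1 improves on these widths whenever $\hat k<\log_2D-2$, and assumes nothing else about the data. We know of no earlier bound in terms of $\hat k>0$ alone.

**Traps below Width $D$:** Sharifnassab et al. [2020] construct ReLU traps with $D\ge M'+2m-2$ points in dimension $m$. Such data has $\hat k\ge M'+m-3$, even allowing for a bias. Li et al. [2022] construct suboptimal basins at every width below $D$, using one-dimensional inputs and an activation chosen for the purpose. Ding et al. [2022] find suboptimal local minima at every width, but a local minimum need not be enclosed by a barrier.

**Our Contribution:** In the first two constructions, the deficit grows at least linearly with the width. Ours needs a logarithmic deficit for ReLU, which is optimal, and a constant deficit for a given activation such as the sigmoid.

**Skip Connections:** Zimmermann et al. [2026] show that a linear skip removes spurious minima with non-negative output weights from a planar teacher–student population loss. Remark 1 gives a contrast of this kind for finite data.

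**Borrowed Tools:**

- Idle neurons are used for descent by Haeffele and Vidal [2017] and Venturi et al. [2019], and for permuting neurons by Nguyen [2021].
- Merging neurons of equal sign pattern appears in Wang et al. [2022].
- Replacing a concave term by its tangent is standard in difference-of-convex programming [Pham Dinh and Le Thi, 1997].
- Our count of two-valued vectors in a subspace is that of Odlyzko [1988].
- Obtaining polynomials as finite differences of $\sigma$ follows Leshno et al. [1993].
- Choosing the residual first and the targets afterwards follows Ding et al. [2022] and Li et al. [2022].
- Lemma 3 uses the Jacobian-and-scaling argument found in Madden and Thrampoulidis [2023].

# Part I: ReLU Networks of Width $2^{\hat k+2}$ Have No Traps

In Parts I and II, $\sigma(t)=\max(t,\gamma t)$ with $0\le\gamma<1$. We write $\mathrm{sl}(+1)=1$ and $\mathrm{sl}(-1)=\gamma$ for its two slopes.

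**Theorem 1 (No Traps).** *Let $\mathbf X$ be any data matrix with rank deficit $\hat k$, and let the targets be arbitrary.*

1. ***Both Layers Trained:** Suppose $M'\ge2^{\hat k+2}$. Any two parameter points are joined by a path along which $\mathbf F$ moves monotonically along a line segment. Hence every sublevel set of $\mathcal E$, or of any convex function of $\mathbf F$, is path-connected. From every point there is a non-increasing path to a global minimum of $\mathcal E$.*
2. ***Fixed Readout:** Suppose $\omega$ is frozen, with at least $2^{\hat k+1}+\hat k$ entries of each sign. From every $\mathbf W$ there is a non-increasing path to a global minimum of $\mathcal E$.*

**Idea:** At a local minimum, each neuron's slopes on the points of negative residual are determined by a multiplier in $\mathbb R^{\hat k}$. This leaves at most $2^{\hat k}$ patterns. Positive neurons with the same pattern agree in sign wherever the residual is non-zero. The points of zero residual are handled by induction on their rank.

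## 7 Freeing a Neuron

Let $L=\ker\mathbf C\subseteq\mathbb R^D$ for any matrix $\mathbf C$ with columns $\mathbf c_d$. For $Z\subseteq[D]$, let $\mathrm{rk}(Z)$ be the rank of $\{\mathbf c_d:d\in Z\}$.

- **Frame:** A cone $K=\{\mathbf u\in L:\varepsilon_du_d\ge0\text{ for all }d\notin Z\}$, where $\varepsilon_d=\pm1$. We call $Z$ its *free set* and $\mathrm{rk}(Z)$ its *rank*.
- **Slide:** For $U=(\mathbf u_1,\dots,\mathbf u_n)\in K^n$, put $\Sigma(U)=\sum_j\sigma(\mathbf u_j)$. A slide is a path in $K^n$ on which $\Sigma$ is constant.
- **Cell:** Fixing a weak sign for each of the $nD$ coordinates gives a closed polyhedron in $K^n$ on which $\Sigma$ is linear. Finitely many such cells cover $K^n$.

An affine image of a polyhedron is closed. So the norm of an affine map attains its minimum on every non-empty polyhedron. Put $N(r)=2^{r+1}-1$.

**Lemma 1 (Freeing).** *Let $K$ be a frame of rank $r$ and let $n>N(r)$. Every tuple in $K^n$ slides to a tuple with some $\mathbf u_j=\mathbf 0$.*

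**Lemma 2 (Descending).** *Let $K$ be a frame of rank $r$, let $n\ge N(r)$, and let $\mathbf y$ be a finite sum of vectors $\sigma(\mathbf v)$ with $\mathbf v\in K$. From any $U^0\in K^n$ there is a path in $K^n$ to a tuple with $\Sigma=\mathbf y$, along which $\|\Sigma-\mathbf y\|$ never exceeds its initial value.*

We prove both lemmas by induction on $r$, for all $D$ and $\mathbf C$ at once. Lemma 1 for ranks below $r$ gives Lemma 2 for rank $r$, which gives Lemma 1 for rank $r$.

**Proof of Lemma 2.**

**Step 1: Go to the bottom of the component.** Put $G=\|\Sigma-\mathbf y\|$, and let $S$ be the path component of $U^0$ in $\{G\le G(U^0)\}$. This sublevel set is a finite union of closed convex sets, one per cell. Each of them lies in $S$ or misses $S$. So $S$ is open in the sublevel set, and $G$ attains its minimum over $S$ at some $U$.

Put $\mathbf e=\Sigma(U)-\mathbf y$, and suppose for contradiction that $\mathbf e\ne\mathbf0$. Call a tuple *stuck* if $U$ slides to it. Every stuck tuple has residual $\mathbf e$ and is a local minimizer of $G$ on $K^n$.

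**Step 2: No stuck tuple has a zero entry.** Put $\varphi(\mathbf v)=\mathbf e\cdot\sigma(\mathbf v)$. Move one entry $\mathbf u_j$ of a stuck tuple towards some $\mathbf v\in K$. The one-sided derivative of $G^2$ is twice that of $\varphi$, so
$$\frac{d}{dt}\Big|_{t=0^+}\varphi\big(\mathbf u_j+t(\mathbf v-\mathbf u_j)\big)\ge0.\tag{2}$$
Taking $\mathbf v=\mathbf0$ and $\mathbf v=2\mathbf u_j$ gives $\varphi(\mathbf u_j)=0$. Hence $\mathbf e\cdot\mathbf y=-\|\mathbf e\|^2<0$, and so $\varphi(\mathbf v^*)<0$ for some $\mathbf v^*\in K$. An entry $\mathbf u_j=\mathbf0$ would violate (2) for $\mathbf v=\mathbf v^*$.

**Step 3: Each entry gives a convex function.** Split $Z$ into $A$, $B$, and $Z_0$, on which $e_d$ is positive, negative, and zero respectively. Let $\mathbf u_j$ be an entry of a stuck tuple. A *pattern* for it is any $\pi\in\{\pm1\}^B$ with $\pi_du_{jd}\ge0$ on $B$. Define
$$\varphi_\pi(\mathbf v)=\sum_{d\notin B}e_d\sigma(v_d)+\sum_{d\in B}e_d\,\mathrm{sl}(\pi_d)\,v_d.$$
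On $K$, the terms with $d\in A$ are convex and all other terms are linear. Since $\sigma(t)\ge\mathrm{sl}(\pm1)\,t$ and $e_d<0$ on $B$, we have $\varphi_\pi\ge\varphi$, with equality at $\mathbf u_j$. So (2) also holds for $\varphi_\pi$, and convexity gives
$$\varphi_\pi\ge\varphi_\pi(\mathbf u_j)=0\quad\text{on all of }K.\tag{3}$$
In particular $B\ne\emptyset$, because $\varphi(\mathbf v^*)<0$.

**Step 4: There are few patterns.** The vectors of $L$ supported on $B\cup Z_0$ form a subspace contained in $K$. On it, $\varphi_\pi$ is linear and non-negative, hence zero. A functional that vanishes on the kernel of a matrix is a combination of its rows. So there is a vector $\lambda$ with
$$\lambda\cdot\mathbf c_d=e_d\,\mathrm{sl}(\pi_d)\quad(d\in B),\qquad\lambda\cdot\mathbf c_d=0\quad(d\in Z_0).\tag{4}$$
Put $q=r-\mathrm{rk}(Z_0)$. Choose at most $q$ columns from $B$ which, together with the columns of $Z_0$, span all columns of $B$. By (4), the signs of $\pi$ on the chosen columns determine $\lambda\cdot\mathbf c_d$ for every $d\in B$. As $\gamma\neq1$, they determine $\pi$. Thus at most $2^q$ patterns occur.

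**Step 5: The case $q\ge1$.** Assign one pattern to each entry of $U$. Since
$$n\ge2^{r+1}-1>2^{r+1}-2^q=2^qN(r-q),$$
some set $J$ of more than $N(r-q)$ entries shares a pattern $\pi$. Their sum $\bar{\mathbf u}$ lies in $K$. By (3),
$$0\le\varphi_\pi(\bar{\mathbf u})-\sum_{j\in J}\varphi_\pi(\mathbf u_j)=\sum_{d\in A}e_d\Big[\sigma(\bar u_d)-\sum_{j\in J}\sigma(u_{jd})\Big].$$
Each bracket is at most zero, with equality only if the numbers $u_{jd}$, $j\in J$, share a weak sign. So these entries share weak signs on $A$, as they already do on $B$ and outside $Z$.

They therefore lie in a frame $K'\subseteq K$ with free set $Z_0$ and rank $r-q$. Lemma 1 slides one of them to zero, contradicting Step 2.

**Step 6: The case $q=0$.** Fix $b\in B$. Now $\mathbf c_b$ is spanned by the columns of $Z_0$, so (4) gives $\mathrm{sl}(\pi_b)=0$. Thus $\gamma=0$ and $\pi_b=-1$. This holds for every pattern of every entry, so
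$$\text{every entry of every stuck tuple has }u_{jb}<0.\tag{5}$$

If $\mathbf c_b=\mathbf0$, then raising $u_{1b}$ to zero is a slide, contradicting (5). When $r=0$ this is the only case, so the induction has its base.

If $\mathbf c_b\ne\mathbf0$, delete coordinate $b$. This maps $L$ bijectively onto the kernel of the matrix formed by the remaining columns modulo $\mathbf c_b$. Since $b\in Z$, it maps $K$ onto a frame of rank $r-1$. Apply Lemma 1 there and lift the path to $K^n$.

The lifted path ends with a zero entry, so there is a first time at which some $u_{jb}=0$. Until then, coordinate $b$ of $\Sigma$ is zero and the other coordinates are constant. This part of the path is a slide, and its endpoint contradicts (5). $\square$

**Proof of Lemma 1.** We hand the output of the last neuron to the others. Put $U^0=(\mathbf u_1,\dots,\mathbf u_{n-1})$ and
$$\mathbf y_t=\Sigma(U^0)+\sigma(t\mathbf u_n),\qquad\Delta(U,t)=\|\Sigma(U)-\mathbf y_t\|\quad\text{on }K^{n-1}\times[0,1].$$

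**Step 1: An approximate path.** Fix $\delta>0$. Alternately increase $t$ by at most $\delta/(1+\|\sigma(\mathbf u_n)\|)$, and use Lemma 2 to bring $\Delta$ back to zero. Finitely many rounds give a path from $(U^0,0)$ to $\{t=1\}$ on which $\Delta\le\delta$.

**Step 2: An exact path.** Consider the finite family of polyhedra consisting of $\{(U^0,0)\}$ and the sets $P\times[0,1]$ and $P\times\{1\}$, for all cells $P$. On each, $\Sigma(U)-\mathbf y_t$ is affine. So $\Delta$ attains a minimum on each non-empty pairwise intersection. Choose $\delta$ below all of these minima that are positive.

The path of Step 1 is connected and is covered by these closed sets. Hence there is a chain $Q_0=\{(U^0,0)\},Q_1,\dots,Q_s=P\times\{1\}$ in the family whose consecutive members meet at points of the path. By the choice of $\delta$, each $Q_i\cap Q_{i+1}$ contains a zero of $\Delta$.

Join consecutive zeros by segments. Each segment lies in one $Q_i$, so $\Delta$ vanishes on it. As $(U,t)$ follows these segments, $(U,(1-t)\mathbf u_n)$ is the required slide. $\square$

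## 8 Connecting the Landscape

This section proves Theorem 1. The component of $\mathbf w_j$ in $\ker\mathbf X^T$ affects nothing [Edmonds, 2026, Section 17.7]. We shrink it to zero and identify $\mathbf w_j$ with $\mathbf u_j\in L$. A neuron is *idle* if $\omega_j=0$, in which case its profile can be moved freely.

**Proof of Theorem 1.1.** Steps 1–3 keep $\mathbf F$ constant.

**Step 1: Free two neurons.** By positive homogeneity, rescale every non-zero $\omega_j$ to $\pm1$. The space $L$ is a frame of rank $\hat k$, with free set $[D]$. While more than $N(\hat k)$ neurons have the same sign, use Lemma 1 to bring one profile to zero, and then make that neuron idle. At most $2N(\hat k)=2^{\hat k+2}-2$ neurons remain in use.

**Step 2: Build a linear channel.** Set two idle neurons to $(\omega,\mathbf u)=(1,\mathbf h)$ and $(-1,-\mathbf h)$, starting from $\mathbf h=\mathbf0$. Together they output
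$$\sigma(\mathbf h)-\sigma(-\mathbf h)=(1+\gamma)\mathbf h,$$
which can be any vector of $L$.

Let $V=\mathrm{span}\,\sigma(L)\supseteq L$ and $p=\dim V/L\le\hat k$. Fix $\zeta_1,\dots,\zeta_p\in L$ whose outputs $\sigma(\zeta_i)$ form a basis of $V/L$. Every vector of $V$ has a unique *standard form*, which depends linearly on the vector:
$$\sigma(\mathbf h)-\sigma(-\mathbf h)+\sum_{i\le p}\beta_i\sigma(\zeta_i).\tag{6}$$

**Step 3: Reach the standard form.** If more than $p$ neurons outside the channel are in use, their outputs are linearly dependent modulo $L$. Move their output weights along the dependence until one vanishes, while $\mathbf h$ compensates. Repeat until at most $p$ remain.

Since $M'\ge2\hat k+4$, we can give $p$ idle neurons the profiles $\zeta_i$. Shrink the old output weights linearly to zero, while $\mathbf h$ and the $\beta_i$ compensate.

A neuron can be relocated to an idle position by copying its profile and then transferring its output weight. Use this to place the neurons of (6), in order, in the first $p+2$ positions. Set all other parameters to zero.

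**Step 4: Move between standard forms.** Apply Steps 1–3 to both endpoints, and interpolate $(\mathbf h,\beta)$ linearly between the results. Then $\mathbf F$ traverses a segment. The remaining claims follow from convexity, since the possible outputs are exactly the vectors of $V$. $\square$

**Proof of Theorem 1.2.** Absorb $|\omega_j|$ into $\mathbf u_j$. Repeated use of Lemma 1 leaves at least $\hat k+1$ neurons of each sign with zero profile. By (6), these can represent the point of $V$ closest to $\mathbf y^*$. Scale that representation by $t$ and the old profiles by $1-t$, as $t$ runs from 0 to 1. $\square$

**Remark 1 (Skip connections).** A trainable linear skip supplies the channel of Step 2 directly. Steps 3 and 4, with $V=L+\mathrm{span}\,\sigma(L)$, then work for every continuous $\sigma$ once $M'\ge2\hat k+1$. This is the argument of Venturi et al. [2019] taken modulo $L$. The exponential in Theorem 1 is thus the cost of freeing two neurons.

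# Part II: Traps at Width $2^{\hat k-1}$

**Theorem 2 (The Exponential Is Needed).** *Let $\sigma$ be ReLU or leaky ReLU, let $\hat k\ge4$, and let $\hat k+2\le M'\le2^{\hat k-1}$. Some data set with a constant feature, rank deficit $\hat k$, and $D=M'+\hat k$ has a robust trap at width $M'$. Its targets can be fit exactly by $\hat k+2$ neurons.*

## 9 The Hypercube Data

**Proof. Step 1: The points.** Choose $\Lambda\subseteq\{\pm1\}^{\hat k-1}$ of size $M'$, containing the all-plus vector $o$ and its $\hat k-1$ neighbors. The feature space is $\mathbb R^\Lambda$. The data points are:

- the $M'$ unit vectors $\mathbf1_s$, $s\in\Lambda$, each with $e_d=1$;
- the points $\mathbf x_i=(s_i/\hat k)_{s\in\Lambda}$ for $1\le i<\hat k$, each with $e_d=-1$;
- the point $\mathbf x_0=\big(1-\frac1{\hat k}\sum_i\sigma(s_i)\big)_{s\in\Lambda}$, with $e_d=-1$.

The matrix $\mathbf X$ has full row rank, so its deficit is $\hat k$. All entries of $\mathbf x_0$ are positive.

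**Step 2: One well for each $v\in\Lambda$.** For $\mathbf w$ near $\mathbf1_v$, the number $\mathbf w\cdot\mathbf x_0$ is positive and $\mathbf w\cdot\mathbf x_i$ has sign $v_i$. Hence $\sum_{i\ge0}\sigma(\mathbf w\cdot\mathbf x_i)=\sum_s\mu_{vs}w_s$, where
$$\mu_{vs}=1-\frac1{\hat k}\sum_i\big(\sigma(s_i)-\mathrm{sl}(v_i)s_i\big)=1-(1-\gamma)\frac{\mathrm{Ham}(v,s)}{\hat k}$$
and $\mathrm{Ham}$ is the Hamming distance. So $\mu_{vv}=1$, and $\gamma<\mu_{vs}<1$ for $s\ne v$. Therefore, near $\mathbf1_v$,
$$\phi(\mathbf w)=\sum_{s\ne v}\big(\sigma(w_s)-\mu_{vs}w_s\big)\ge0,$$
with equality exactly when $\mathbf w$ is a multiple of $\mathbf1_v$.

**Step 3: A constant feature.** For small $\delta>0$, the vector $\mathbf w^\circ=\mathbf1_o+\delta\sum_s\mathbf1_s$ has positive inner product with every point. Divide each point by this inner product, and multiply its $e_d$ by the same number. By homogeneity, $\phi$ is unchanged. Now $\mathbf X^T\mathbf w^\circ$ is all ones, so the data has a constant feature in a suitable basis.

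The rescaled points are distinct. The unit vectors are distinguished by their supports. Among the others, $\mathbf x_i$ is the only one with a negative entry at the $i$-th neighbor of $o$.

**Step 4: Zero error is attainable.** Pinkus [1999, Theorem 5.1] proves that, for continuous non-polynomial $\sigma$, a network with biases and $D$ neurons interpolates arbitrary values on $D$ distinct points. So $V=\mathbb R^D$, and by (6), $\hat k+2$ neurons fit every target. Both $V=\mathbb R^D$ and full row rank persist under small changes of $\mathbf X$.

**Step 5: The barrier.** Index the neurons by $\Lambda$ and set $\mathbf w_v^*=\mathbf1_v$. While all $\omega_v>0$, the error depends only on the products $\tilde{\mathbf w}_v=\omega_v\mathbf w_v$. Let $\mathcal N$ be a small closed ball about $(\mathbf1_v)_v$ in these coordinates.

By (1) and Step 2, $\mathcal E\ge\|\mathbf e\|^2>0$ on $\mathcal N$. Equality requires $\tilde{\mathbf w}_v=t_v\mathbf1_v$ and $\mathbf F=\mathbf F(\theta^*)$. The outputs at the unit points then force every $t_v=1$. So $\mathcal E>\|\mathbf e\|^2$ on $\partial\mathcal N$.

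No $\tilde{\mathbf w}_v$ vanishes in $\mathcal N$, so a path from $\theta^*$ cannot reach $\omega_v=0$ before crossing $\partial\mathcal N$. The Barrier Test therefore applies in these coordinates. $\square$

# Part III: Analytic Activations Have Traps at Every Large Width

In this part, $\sigma$ is real-analytic on $\mathbb R$, has bounded derivative, and is not affine. In particular, it is not a polynomial.

**Theorem 3 (Constant Deficit, Unbounded Width).** *Let $M'\ge26$.*

1. ***No Biases:** Some data set with $\hat k=22$ and $D\le M'+26$ has a robust trap at width $M'$.*
2. ***With Biases:** Suppose also that $\sigma'$ extends to a meromorphic function on $\mathbb C$ with infinitely many poles, as it does for sigmoid, tanh, softplus, and swish. Some data set with a constant feature, $\hat k=24$, and $D\le M'+29$ has a robust trap at width $M'$.*

**Idea:** A point with its own private feature adds nothing to the deficit. A bounded number of further points can imitate a quartic polynomial in five linear forms. Together, they give $\phi$ arbitrarily many wells, arranged around a circle.

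## 10 Fitting with Few Neurons

**Lemma 3.** *If the data points are non-zero and $\mathbf x_d\ne\pm\mathbf x_{d'}$ for $d\ne d'$, then $\hat k+2$ neurons fit every target.*

**Proof.** Suppose $\sum_d\beta_d\sigma(\mathbf w\cdot\mathbf x_d)=0$ for all $\mathbf w$. Choose $\mathbf w$ making the numbers $|\mathbf w\cdot\mathbf x_d|$ distinct and non-zero. Taylor expansion along the line through $\mathbf w$ gives $\sum_d\beta_d(\mathbf w\cdot\mathbf x_d)^r=0$ for infinitely many $r$. A largest non-zero term would eventually dominate, so $\beta=0$. Thus $\sigma(L)$ spans $\mathbb R^D$.

By analyticity, some $\mathbf u^0\in L$ has $\sigma'(u^0_d)\ne0$ for all $d$. Choose $\zeta_1,\dots,\zeta_{\hat k}\in L$ whose outputs span a complement of $\mathrm{diag}(\sigma'(\mathbf u^0))L$. The map
$$(\mathbf h,\beta)\in L\times\mathbb R^{\hat k}\ \longmapsto\ \sigma(\mathbf u^0+\mathbf h)-\sigma(\mathbf u^0)+\sum_i\beta_i\sigma(\zeta_i)$$
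has invertible derivative at the origin, so its image contains a neighborhood of $\mathbf0$. Scaling the output weights gives all of $\mathbb R^D$. $\square$

## 11 A Ring of Wells

For odd $n\ge3$ and $a\in[n]$, put $\psi_a=2\pi a/n$ and $\nu_a=(\cos\psi_a,\sin\psi_a)$.

**Lemma 4.** *After possibly replacing $\sigma$ by $-\sigma$, there are constants $c,s_0,\rho$ with the following property. On the cylinder $\{\mathbf b\in\mathbb R^2:\|\mathbf b\|=1\}\times\mathbb R^n$, the function*
$$\Phi(\mathbf b,\mathbf z)=c+\sum_{a=1}^n\big[\sigma(z_a)-(s_0+\rho\,\nu_a\cdot\mathbf b)z_a\big]$$
*has $n$ strict local minima $(\mathbf b_j,\mathbf z_j)$ of value zero, and the vectors $\sigma(\mathbf z_j)$ are linearly independent.*

Replacing $\sigma$ by $-\sigma$ only negates the output weights, so it does not affect Theorem 3.

**Proof. Step 1: Eliminate $\mathbf z$.** We may assume $\sigma''>0$ on an open interval $I$. On $\sigma'(I)$, define the analytic functions
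$$g=(\sigma'|_I)^{-1},\qquad\tau=\sigma\circ g,\qquad\sigma^*(s)=s\,g(s)-\tau(s).$$
For $z\in I$, strict convexity gives
$$\sigma(z)-sz\ge-\sigma^*(s),\quad\text{with equality only at }z=g(s).\tag{7}$$

**Step 2: Neither $\tau$ nor $\sigma^*$ is a polynomial.** Since $\tau=s(\sigma^*)'-\sigma^*$, it suffices to treat $\tau$. If $\tau$ were a polynomial, then $\sigma=\tau(\sigma')$ on $I$, and hence on $\mathbb R$. As $\sigma'$ is bounded, $\sigma$ would be bounded.

Differentiating gives $\sigma'=\tau'(\sigma')\sigma''$, so $\sigma''\ne0$ wherever $\sigma'\ne0$. Start at such a point and move in the direction in which $|\sigma'|$ increases. It must increase forever, so $\sigma$ is unbounded, a contradiction.

Each derivative of $\tau$ or $\sigma^*$ thus has only countably many zeros. Choose $s_0\in\sigma'(I)$ at which all these derivatives, including those of order zero, are non-zero.

**Step 3: Fourier coefficients.** For $f\in\{\tau,\sigma^*\}$, write $f(s_0+\rho\cos\psi)=\sum_{r\in\mathbb Z}\hat f_re^{ir\psi}$. Expanding in powers of $\rho\cos\psi$ gives, for fixed $r$ as $\rho\to0^+$,
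$$\hat f_r=\frac{f^{(|r|)}(s_0)}{|r|!}\Big(\frac\rho2\Big)^{|r|}+O(\rho^{|r|+1}),\qquad\sum_{|r'|>|r|}|\hat f_{r'}|=O(\rho^{|r|+1}).\tag{8}$$

**Step 4: The wells.** The analytic function
$$h(\psi)=-\sum_a\sigma^*\big(s_0+\rho\cos(\psi-\psi_a)\big)$$
has period $2\pi/n$. By (8), its $n$-th Fourier coefficient is non-zero for small $\rho$. So $h$ is not constant, and its global minimizers are isolated. Let $\psi_*$ be one of them, and set
$$c=-h(\psi_*),\qquad\mathbf b_j=\big(\cos(\psi_*+\psi_j),\sin(\psi_*+\psi_j)\big),\qquad z_{ja}=g(s_0+\rho\,\nu_a\cdot\mathbf b_j).$$
By (7), each $(\mathbf b_j,\mathbf z_j)$ is a strict local minimum of $\Phi$ on the cylinder, with value zero.

**Step 5: Independence.** The matrix with entries $\sigma(z_{ja})=\tau(s_0+\rho\cos(\psi_*+\psi_j-\psi_a))$ is circulant. As $n$ is odd, its eigenvalues are
$$n\sum_{r'\equiv r\ (\mathrm{mod}\ n)}\hat\tau_{r'}e^{ir'\psi_*},\qquad|r|<n/2.$$
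In each sum, every $r'\ne r$ has $|r'|>|r|$. By (8), the term $r'=r$ dominates for small $\rho$, uniformly in $\psi_*$. So the matrix is non-singular. $\square$

## 12 Building the Data

**Proof of Theorem 3.1.** Apply Lemma 4 with the odd $n\in\{M',M'+1\}$. Fix $t_0\ne0$ with $\sigma^{(r)}(t_0)\ne0$ for $0\le r\le4$.

A neuron's weights will be $\mathbf w=(t,\mathbf b,\mathbf v)\in\mathbb R\times\mathbb R^2\times\mathbb R^n$. We name each data point by the linear form $\mathbf w\cdot\mathbf x_d$. We regard $\Phi$ as a function of $(\mathbf b,\mathbf v)$ through $z_a=t_0+v_a$.

**Step 1: Private points.** Include the $n$ points $t+v_a$, each with $e_d=1$. For $j\le M'$, let $\mathbf w_j^*$ have $t=t_0$ and $(\mathbf b,\mathbf v)$ at the $j$-th well.

**Step 2: Three points pin $t$.** The functions $\sigma(x)$, $x\sigma'(x)$, and $x^2\sigma''(x)$ are linearly independent. Indeed, a relation among them would give $Q(r)\sigma^{(r)}(0)=0$ for all $r$, with $Q$ a non-zero polynomial, and $\sigma$ would be a polynomial.

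By analyticity, they are independent on every interval. So there are distinct $\xi_1,\xi_2,\xi_3>1$ and coefficients $\beta_i$ such that
$$\mathrm{pin}(t)=\sum_{i=1}^3\beta_i\sigma(\xi_it)$$
has value $0$, first derivative $0$, and second derivative $1$ at $t_0$. Include the points $\xi_it$.

**Step 3: Fix the neighborhoods.** Choose a closed interval $T$ about $t_0$, closed balls $U_j$ about the wells, and constants $\beta,\mu>0$. Put $\mathcal N_j=T\times U_j$. We require:

- $\mathrm{pin}>0$ on $T\setminus\{t_0\}$.
- On the cylinder, $\Phi\ge0$ in $U_j$ and $\Phi>\beta$ on $\partial U_j$.
- If all $\mathbf w_j\in\mathcal N_j$ and $\max_j|\omega_j-1|=\frac12$, then the output vector on the private points is at distance at least $\mu$ from its value at $\theta^*$.

The last requirement holds for small neighborhoods because the $\sigma(\mathbf z_j)$ are independent. Now fix $\epsilon>0$ with $5M'\epsilon<\min(\beta,\mu^2,1)$. Our goal is
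$$\phi>-\epsilon\ \text{ on }\mathcal N_j,\qquad\phi>\beta\ \text{ on }\partial\mathcal N_j,\qquad\phi(\mathbf w_j^*)<\epsilon.\tag{9}$$

**Step 4: Enforce the cylinder.** We use a standard penalty fact. Let $f$ and $P\ge0$ be continuous on a compact set. If $f>c'$ wherever $P=0$, then $f+\kappa P>c'$ everywhere for all large $\kappa$.

So for large $\kappa$, the function
$$\Phi+\kappa(\|\mathbf b\|^2-1)^2=\sum_a\sigma(t_0+v_a)+q(\mathbf b,\mathbf v)\tag{10}$$
exceeds $-\epsilon$ on each $U_j$, exceeds $\beta$ on $\partial U_j$, and vanishes at the wells. Put $m_0=\sum_av_a$ and $(m_1,m_2)=\sum_av_a\nu_a$. Since $\sum_a\nu_a=\mathbf0$,
$$q=\kappa(\|\mathbf b\|^2-1)^2+(c-ns_0t_0)-s_0m_0-\rho(b_1m_1+b_2m_2).$$

**Step 5: Twenty-two points imitate $q$.** Let $\chi_1,\chi_2,\chi_3$ be the components of $\mathbf b$ in the directions $0$, $\pi/3$, and $2\pi/3$. Then
$$\|\mathbf b\|^2=\tfrac23\sum_i\chi_i^2,\qquad\|\mathbf b\|^4=\tfrac89\sum_i\chi_i^4,\qquad4b_im_i=(b_i+m_i)^2-(b_i-m_i)^2.$$
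So $q$ is a linear combination of powers $\ell^r$, $0\le r\le r_\ell$, of eight pairwise non-proportional linear forms. Three have $r_\ell=4$, four have $r_\ell=2$, and $m_0$ has $r_\ell=1$.

Include the point $t$, and the 21 points $t+i\delta\ell$ with $1\le i\le r_\ell$. As $\delta\to0$, uniformly on compact sets,
$$\frac1{\delta^r\sigma^{(r)}(t_0)}\sum_{i=0}^r(-1)^{r-i}\binom ri\sigma(t+i\delta\ell)\ \longrightarrow\ \frac{\sigma^{(r)}(t)}{\sigma^{(r)}(t_0)}\,\ell^r.\tag{11}$$
Define $q_\delta$ by replacing each power in $q$ with the left side of (11), and $q_0$ by using the right side. At $t=t_0$, we have $q_0=q$.

By (10) and the penalty fact, the function $\sum_a\sigma(t+v_a)+q_0+\kappa'\mathrm{pin}(t)$ satisfies (9) for large $\kappa'$. Fix such a $\kappa'$. Then for small $\delta>0$,
$$\phi=\sum_a\sigma(t+v_a)+q_\delta+\kappa'\mathrm{pin}(t)$$
also satisfies (9). This function has the form $\sum_de_d\sigma(\mathbf w\cdot\mathbf x_d)$, which defines $\mathbf e$.

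**Step 6: The barrier.** Let $\mathcal N=\prod_j\big([\frac12,\frac32]\times\mathcal N_j\big)$. By (1), (9), and Step 3, every $\theta\in\mathcal N$ satisfies
$$\mathcal E(\theta)-\|\mathbf e\|^2\ \ge\ \begin{cases}-5M'\epsilon>-1&\text{always},\\ \beta-5M'\epsilon>0&\text{if some }\mathbf w_j\in\partial\mathcal N_j,\\ \mu^2-5M'\epsilon>0&\text{if some }|\omega_j-1|=\frac12.\end{cases}$$
Since $\mathcal E(\theta^*)=\|\mathbf e\|^2\ge n$, both inequalities of the Barrier Test hold.

**Step 7: Count.** There are $D=n+25$ points, and they span all $M=n+3$ dimensions. So $\hat k=22$. The points are non-zero and distinct up to sign, so Lemma 3 gives zero error at width $M'$. These conditions persist under small changes of $\mathbf X$, so the trap is robust. $\square$

**Proof of Theorem 3.2.** The coefficient of $t$ is already 1 in every point outside the pin, so only the pin must change.

The six functions $\sigma,\ \sigma',\ x\sigma',\ \sigma'',\ x\sigma'',\ x^2\sigma''$ are linearly independent. To see this, suppose $Q_0\sigma+Q_1\sigma'+Q_2\sigma''=0$ with $\deg Q_i\le i$. Differentiating gives
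$$(Q_0+Q_1')\sigma'+(Q_1+Q_2')\sigma''+Q_2\sigma'''=0.$$
At a pole of $\sigma'$, the pole of $\sigma'''$ has the highest order, so $Q_2$ must vanish there. There are infinitely many poles, so $Q_2=0$. The same argument gives $Q_1=0$, and then $Q_0=0$.

Add a weight coordinate $t'$. At $(t_0,1)$, the value, gradient, and Hessian of $\sigma(t+\xi t')$ have entries $\sigma,\sigma',\xi\sigma',\sigma'',\xi\sigma'',\xi^2\sigma''$, with each derivative evaluated at $t_0+\xi$. These are independent functions of $\xi$. So a combination of six points $t+\xi_it'$, with distinct $\xi_i\ne0$, has value zero, gradient zero, and identity Hessian at $(t_0,1)$.

Use this combination as the pin, with $T$ a small disc about $(t_0,1)$. Steps 3–7 are otherwise unchanged. Now $D=n+28$ and $M=n+4$, so $\hat k=24$. $\square$

# Part IV: Conclusions

## 13 Discussion

**Sensitivity Does Not Prevent These Traps.** Theorem 3 applies to $\sigma(t)=t+\tanh t$. For this activation, Edmonds' sensitivity $\alpha_d=\sum_j\omega_j^2\sigma'(u_{jd})^2$ is at least $M'/4$ throughout the trap. The number of weights $MM'$ is of order $D^2$, and the rank deficit is constant. Nevertheless, gradient flow from an open set of starting points keeps its error bounded away from zero.

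**Scope and Limitations.** Theorem 1 provides descent paths. It does not show that gradient descent finds them, since they may cross plateaus. The data in Theorems 2 and 3 is constructed, and we give no lower bound on the size of the perturbations it tolerates. These theorems therefore do not settle Edmonds' convergence question for randomly chosen $f_1$.

## 14 Open Problems

1. **The Constant.** Close the factor of 8 between Theorems 1 and 2.
2. **The First Bad Deficit.** We did not optimize the numbers 22 and 24. What is the least deficit at which sigmoid networks have traps of unbounded width?
3. **Other Readouts.** Does a width depending only on $\hat k$ and the later layers suffice for deep leaky ReLU networks?

## 15 Conclusion

For one hidden layer and one output, the effect of the rank deficit depends on the activation.

- **ReLU and leaky ReLU:** Fitting takes at most $\hat k+2$ neurons. Excluding traps on all data takes $\Theta(2^{\hat k})$, independently of $D$.
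- **Non-affine analytic activations with bounded derivative:** Already at $\hat k=22$, excluding traps on all data can take $D-O(1)$ neurons.
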